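# A Weyl Law for the Exact Path Kernel of Finite ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact path kernel of Bell et al. represents a trained finite classifier as a kernel machine. We ask how many features this kernel has, and answer by determining its asymptotic spectrum. For every finite ReLU network, every sequence of training iterates, and every input density with a finite fourth moment, the eigenvalues satisfy $n^2\lambda_n\to\ell^2/\pi^2$. The constant is positive exactly when moving activation boundaries make the gradient jump on a set of inputs of positive probability. The kernel then has infinite rank, with an exponent that does not depend on dimension, width or depth. For generic runs of fully connected networks in dimension at least two, $\ell$ is an explicit integral along the training path, and for all runs we give sharp two-sided bounds. We deduce a lower bound for checkpoint approximations of the kernel and the exact leading term of its Gaussian process learning curve.

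## 1 Introduction

This paper concerns the size of the kernel that a finite network builds during training. The tangent kernel of a network with $P$ parameters has rank at most $P$. Summing it over $N$ training steps gives the discrete path kernel (DPK), of rank at most $NP$. Bell et al. [1] made the kernel representation exact by integrating the gradient at each test point along the straight segments between iterates. Their **exact path kernel (EPK)** therefore has a continuum of features, although the network and the run are both finite.

What does this continuum add? It could be an exponentially small correction to a finite-rank kernel. It could also be as rich as the infinite-width neural tangent kernel (NTK), whose eigenvalues decay like $n^{-1-1/d}$ in input dimension $d$.

We show that, in every dimension, it adds the spectrum of a Brownian motion run along training time. The simplest case shows why. Take the single unit $\max(x_1+b,0)$, let $x_1$ be uniform on $[0,1]$, and move its only parameter $b$ from $-1$ to $0$ in one step. The EPK is
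$$\int_{-1}^0\mathbf 1[x_1+b>0]\,\mathbf 1[x_1'+b>0]\,db=\min(x_1,x_1'),$$
with eigenvalues $(\pi(n-\frac12))^{-2}$. In a deep network each input is crossed by many activation boundaries, at times that can be functions of one another. We prove that the law survives these dependencies.

Our contributions are the following.

1. We prove that $n^2\lambda_n$ converges for every ReLU architecture and every run, and we characterize when the limit is positive.
2. We compute the limit when no hyperplane crosses the same input twice, show that this case is generic for fully connected networks with $d\ge2$, and give sharp bounds otherwise.
3. We show that, when the limit is positive, every kernel assembled from $T$ checkpoints has root mean square error at least of order $T^{-3/2}$.
4. We show that Gaussian process (GP) regression with the EPK has mean posterior variance $(\sigma\ell/2+o(1))\,n^{-1/2}$ after $n$ observations with noise variance $\sigma^2$.

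## 2 Related Work

Path kernels were introduced for gradient flow by Domingos [2] and made exact for discrete steps in [1]. Guo, He and Morel extend the representation to stochastic optimizers and to second order in the step size, and relate generalization to a kernel's null space [3, 4]. Guo et al. [5] measure the information that activation crossings reveal about the initial weights. We know of no earlier determination of the eigenvalue asymptotics of a path kernel at finite width.

At infinite width the spectrum is well understood. Velikanov and Yarotsky [6] derive the exponent $1+1/d$ for the ReLU NTK, with its constant, from the Birman–Solomyak theory of integral operators with a diagonal singularity. Li et al. [7] prove this rate for deep networks on general domains. Balduzzi et al. [8] observed that the input derivative of a wide random shallow network behaves like Brownian motion as a scalar input varies. Here the network is fixed and the variable is training time.

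The closest mathematical result is due to Picard et al. [9]. For the covariance of a Poisson counting process with intensity $q$, they prove $\lambda_n\sim(\int\sqrt q)^2/(\pi n)^2$. They obtain the same law for weakly self-exciting Hawkes processes with exponential kernel. Section 3.4 explains what changes for networks.

## 3 Theoretical Results

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, and $c$ denotes constants that may change from line to line.

**Definition 3.1.** A *ReLU network* with parameters $w\in\mathbb R^P$ and input $x\in\mathbb R^d$ has finitely many ordered units with preactivations
$$z_u=\langle\alpha_u(w),x\rangle+\beta_u(w)+\sum_{v<u}\gamma_{uv}(w)\max(z_v,0),$$
followed by $C$ logits of the same form. All coefficients are polynomials in $w$. The output $f_w(x)\in\mathbb R^C$ is either the logit vector or its log-softmax. The *gate* of $u$ is $\mathbf 1[z_u>0]$. The Jacobian $\nabla_wf_w(x)\in\mathbb R^{C\times P}$ is computed with the gates frozen, as in backpropagation.

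This includes fully connected, convolutional and residual networks, as well as leaky ReLU and max pooling.

**Definition 3.2.** A *run* is any sequence $w_0,\dots,w_N$ in $\mathbb R^P$. Let $w(t)$, $0\le t\le N$, be its piecewise linear interpolation, and set
$$\phi_t(x)=\nabla_wf_{w(t)}(x),\qquad K(x,x')=\int_0^N\phi_t(x)\phi_t(x')^\top dt .$$
Fix a probability measure $\rho$ on $\mathbb R^d$ with a density $p$ and a finite fourth moment. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K$ on $L^2(\rho;\mathbb R^C)$, padded with zeros if the rank is finite.

The kernel $K$ is the EPK of [1] on test points, summed over the steps. Points marked as training points in [1] carry the frozen features $\phi_{\lfloor t\rfloor}$. Including them is a finite-rank change and does not affect $\lim n^2\lambda_n$.

### 3.1 Flips and the Weyl Law

We first separate the jumps of $t\mapsto\phi_t(x)$ from its regular motion.

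**Lemma 3.3.** *There are a finite set $F\subset[0,N]$ containing $0,\dots,N$, a constant $c$, and disjoint open balls covering almost all of $\mathbb R^d$ with the following properties. For $x$ in any one ball $U$, and all but finitely many $t$,*
$$\phi_t(x)=r_t(x)+\sum_iJ_i(x)\,\mathbf 1[t>\tau_i(x)],\tag{1}$$
*where the sum is finite and:*

*(a) $|r_t(x)|+\sum_i|J_i(x)|\le c(1+|x|)$, and $t\mapsto r_t(x)$ is $c(1+|x|)^2$-Lipschitz on each component of $[0,N]\setminus F$.*

*(b) $J_i$ and $\tau_i$ are analytic on $U$, and neither $J_i$ nor $\nabla\tau_i$ has a zero there. The times $\tau_i(x)$ are distinct and lie in $(0,N)\setminus F$.*

*(c) For $i\ne j$, either $\nabla\tau_i,\nabla\tau_j$ are linearly independent throughout $U$, or $\tau_j=\theta_{ij}\circ\tau_i$ for some $\theta_{ij}\in C^1(\mathbb R)$.*

*(d) The hyperplane $H_i(x)=x+\nabla\tau_i(x)^\perp$ is the zero set of a unit's preactivation at time $\tau_i(x)$, with the earlier gates frozen.*

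**Definition 3.4.** The terms of the sum in (1) are the *flips* of $x$. The *flip covariance* is the positive semi-definite $P\times P$ matrix function $Q$ defined by
$$\int_SQ(t)\,dt=\int\sum_{i:\,\tau_i(x)\in S}J_i(x)^\top J_i(x)\,d\rho(x)$$
for Borel sets $S\subset[0,N]$. This density exists by (a) and (b). Define $Q_1$ in the same way, keeping only flips whose hyperplane is shared by no other flip of $x$. The *multiplicity* $R$ is the least positive integer such that, for $\rho$-almost every $x$, at most $R$ flips of $x$ share any one hyperplane. Finally, put
$$\Lambda(Q)=\int_0^N\operatorname{tr}\big(Q(t)^{1/2}\big)\,dt .$$

**Theorem 3.5 (Weyl Law for the EPK).** *For every ReLU network and every run there is an $\ell\ge0$ such that*
$$\lim_{n\to\infty}n^2\lambda_n=\frac{\ell^2}{\pi^2},\qquad \max\Big\{\Lambda(Q_1),\frac{\Lambda(Q)}{\sqrt R}\Big\}\le\ell\le\Lambda(Q).\tag{2}$$
*In particular, $\ell=\Lambda(Q)$ when $R=1$. Moreover, $\ell>0$ if and only if the inputs with a flip have positive probability. Otherwise $\lambda_n=O(n^{-3})$.*

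*Proof sketch.* The regular part $r_t$ is negligible. The jump part acts on a function of time by integrating it and then sampling it at the flip times. The Gram operator of this sampling has three components. Each flip paired with itself gives multiplication by $Q$. Two flips with different hyperplanes give a Hilbert–Schmidt operator, which is negligible. Two flips with the same hyperplane give a weighted change of time, which is not negligible. A trace formula for products of such operators proves that the limit exists, and two resolvent inequalities bound it. Appendices A.2–A.4 contain the full proof. ∎

**Remark 1.** Suppose that gates switch one at a time, and let $\zeta_u\in\mathbb R^C$ be the derivative of $f$ with respect to the output of unit $u$. A flip of $u$ has $J=\pm\zeta_u(\nabla_wz_u)^\top$ and $|\nabla\tau|=|\nabla_xz_u|/|\partial_tz_u|$. The coarea formula then gives, for almost every $t$,
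$$Q(t)=\sum_u\int_{\{z_u=0,\ \nabla_xz_u\ne0\}}|\zeta_u|^2\,\nabla_wz_u(\nabla_wz_u)^\top\,\frac{|\partial_tz_u|}{|\nabla_xz_u|}\,p\,dS .\tag{3}$$
Thus $Q$ is a weighted flux of probability through the activation boundaries. One boundary that moves through the data while its unit influences the output is enough to make $\ell>0$.

### 3.2 Discussion

When $R=1$, the constant $\ell$ is the sum of the constants of the individual steps. To leading order, the numbers of eigenvalues above a small threshold simply add over the steps.

The factor $\sqrt R$ in (2) cannot be improved. Take one step $w_0\to w_1$ with multiplicity one and constant $\ell_*>0$, and alternate between its endpoints for $N$ steps. The kernel is multiplied by $N$, so $\ell=\sqrt N\ell_*$. Meanwhile $\Lambda(Q)=N\ell_*$ and $R=N$, so the lower bound is attained.

The kink of the activation is essential. Suppose instead that the activation is real analytic and $\rho$ has bounded support. By compactness, $\phi_t(x)$ extends holomorphically in $t$ to a fixed neighborhood of each step, with a uniform bound. Polynomials in $t$ of degree below $k$ then approximate it with error $O(e^{-ck})$ using $NPk$ features. Hence $\lambda_n$ decays exponentially.

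### 3.3 Dependence on the Optimization Scheme

Theorem 3.5 makes no assumption on how the iterates were produced. It applies to gradient descent, to each realization of SGD or Adam, and to every loss. The optimizer affects the constant and determines whether hyperplanes are repeated. Repetition is exceptional in the following sense.

**Theorem 3.6 (Generic Multiplicity One).** *Consider a fully connected network whose parameters are all of its weights and biases, with $d\ge2$. Then $R=1$ whenever the hidden-layer part of $(w_0,\dots,w_N)$ lies outside a fixed set of Lebesgue measure zero.*

See Appendix A.5 for the proof. In particular, $\ell=\Lambda(Q)$ almost surely if the hidden layers are initialized from a density and every update includes independent Gaussian noise, however small. The output layer is unrestricted, so it may start at zero as in [1].

### 3.4 Prior Work

For the point processes analyzed in [9], the second moment measure consists of a diagonal term and a term with a density. The eigenproblem is a scalar Sturm–Liouville problem or a perturbation of one. Replacing the scalar weight by a matrix gives the classical Weyl constant $\Lambda(Q)$.

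For a network, the second moment measure can also charge the curves $t'=\theta_{ij}(t)$. The alternating run shows that these terms change the leading constant, so the classical formula alone is false for the EPK. We handle them by combining the moment method of Kac, Murdock and Szegő [10] with the familiar concentration of traces at fixed points. The approximation scheme follows Birman and Solomyak [11].

## 4 Examples and Applications

### 4.1 Evaluating the Constant

Let $f_w(x)=\sum_uo_u\max(\langle a_u,x\rangle,0)$, with parameters $o_u\in\mathbb R^C$ and $a_u\in\mathbb R^d$, and let $\rho$ be standard Gaussian with $d\ge3$. Suppose that those spaces $\operatorname{span}(a_u(s),a_u(s+1))$ which are two-dimensional are pairwise distinct. This can be checked on any given run. Two such planes share at most a line, so $R=1$ and flips almost surely involve one gate.

Let $\omega_u(t)$ be the speed of $a_u/|a_u|$. Choose an orthonormal basis beginning with this unit vector and its direction of motion. By (3), $Q$ is block diagonal, and its nonzero blocks are
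$$\frac{|o_u|^2\omega_u}{\sqrt{2\pi}}\;\mathbb E\big[\,|x_2|\,xx^\top\mid x_1=0\big]=\frac{|o_u|^2\omega_u}{\pi}\operatorname{diag}(0,2,1,\dots,1).$$
Therefore
$$\ell=\frac{d-2+\sqrt2}{\sqrt\pi}\sum_u\int_0^N|o_u(t)|\sqrt{\omega_u(t)}\,dt .$$
The tail of the spectrum measures how the neurons rotated, and the dimension enters only through the constant.

### 4.2 Approximation by Checkpoints

**Corollary 4.1.** *Assume $\ell>0$. For any weight states $v_1,\dots,v_T$ and any $P\times P$ matrices $W_{jk}$, let $\widetilde K(x,x')=\sum_{j,k}\nabla_wf_{v_j}(x)W_{jk}\nabla_wf_{v_k}(x')^\top$. Then*
$$\iint|K-\widetilde K|^2\,d\rho\,d\rho\ \ge\sum_{n>PT}\lambda_n^2\ \sim\ \frac{\ell^4}{3\pi^4(PT)^3}\qquad(T\to\infty).$$

*Proof.* The kernel $\widetilde K$ has rank at most $PT$. Apply the Eckart–Young theorem and (2). ∎

This covers the DPK and every quadrature rule whose nodes and weights do not depend on the inputs, whatever its formal order. It concerns entries between two test points, which are needed for GP variances.

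### 4.3 Variance Analysis

Bell et al. use the EPK as a GP covariance. Fix the run, and observe a centered GP with covariance $K$ at independent test points $x_1,\dots,x_n\sim\rho$, with independent $N(0,\sigma^2I_C)$ noise and $\sigma>0$. Let $V_n(x)$ be the posterior covariance matrix at $x$.

**Theorem 4.2 (Learning Curve).** *If $\rho$ has bounded support, then*
$$\lim_{n\to\infty}\sqrt n\;\mathbb E\int\operatorname{tr}V_n(x)\,d\rho(x)=\frac{\sigma\ell}{2}.$$

The proof is in Appendix A.6.

**Remark 2.** It matters that the observed points are treated as test points. The features of points marked as training points lie in the $NP$-dimensional space of functions of $t$ that are constant on each step. Observing them reveals nothing about the orthogonal complement. The mean test variance then stays at least $\sum_{n>NP}\lambda_n$, regardless of the number of observations. This floor is positive whenever $\ell>0$.

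## 5 Conclusion and Outlook

Interpolating between iterates changes the type of the path kernel. As soon as flips occur with positive probability, a finite-rank kernel becomes one with Brownian spectral decay. Its constant is governed by the flux of data through the moving activation boundaries. The same constant gives a lower bound on checkpoint error and the exact rate at which GP uncertainty shrinks.

Three questions remain. For $R>1$ we have proved convergence and sharp bounds, but no closed formula for $\ell$. Our limits are taken for a fixed network, so they do not say where the asymptotic regime begins as the width grows. Finally, we assume an input density, and singular input distributions may behave differently.

## A Appendix

### A.1 The Gradient is a Jump Process

*Proof of Lemma 3.3.* For a pattern $\epsilon$ of gates, let $z_u^\epsilon$ and $f^\epsilon$ be obtained by replacing each $\max(z_v,0)$ with $\epsilon_vz_v$. On each step, $z_u^\epsilon(w(t),x)$ agrees with a polynomial in $(t,x)$ of degree at most one in $x$. Let $\mathcal Z$ consist of the nonzero polynomials that arise in this way, together with $t-s$ for $s=0,\dots,N$.

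Let $\Pi$ be the product of their distinct real irreducible factors. Each factor has the form $\langle a(t),x\rangle+b(t)$. Let $F$ be the set of zeros in $[0,N]$ of the factors with $a\equiv0$. At a time $t_0\in[0,N]\setminus F$, no factor vanishes identically in $x$, since it would be divisible by $t-t_0$. The same then holds for all members of $\mathcal Z$.

By Gauss's lemma, $\Pi$ is squarefree as a polynomial in $t$ over $\mathbb R(x)$. Its leading coefficient and discriminant are therefore nonzero polynomials in $x$. Away from their zeros, the real roots of $\Pi(\cdot,x)$ are simple and are locally given by analytic functions. The elements of $F$ are constant roots. Any other root $\tau(x)\in(0,N)$ belongs to one factor $q=\langle a,x\rangle+b$, and
$$\nabla\tau=-a(\tau)/\partial_tq(\tau,x).$$
This is nonzero, because $a(\tau)=0$ would force $b(\tau)=0$, although $\tau\notin F$.

Between consecutive root graphs over a small ball, every member of $\mathcal Z$ has constant sign. By induction over the units, the gates are constant there, so $\phi=\nabla_wf^\epsilon$ for one pattern $\epsilon$. Log-softmax has bounded first and second derivatives. Thus each $\nabla_wf^\epsilon(w(t),x)$ is analytic on each closed step and of size $O(1+|x|)$, with time derivative $O((1+|x|)^2)$.

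Let $J_i$ be the jumps at the roots $\tau_i\in(0,N)\setminus F$, discarding those that vanish identically. There are at most $\deg\Pi$ of them. Subtracting them gives (1) and (a).

The functions $J_i$ and $\nabla\tau_i\wedge\nabla\tau_j$ are analytic. After removing a relatively closed null set, each is nowhere zero or identically zero. If the wedge product vanishes identically, then $\tau_j$ is locally a smooth function of the submersion $\tau_i$. After shrinking the ball, that function extends to an element of $C^1(\mathbb R)$. So almost every point is the center of arbitrarily small balls satisfying (a)–(c), and Vitali's covering theorem gives a disjoint family.

For (d), take the first unit $u$ whose gate differs on the two sides of $\tau_i$. Its earlier gates agree, so one polynomial $z_u^\epsilon\in\mathcal Z$ describes it on both sides. This polynomial vanishes on the graph of $\tau_i$. At $t=\tau_i(x)\notin F$ it is a nonzero affine function of the input that vanishes on the hypersurface $\{\tau_i=t\}$. Its zero set is therefore $H_i(x)$. ∎

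### A.2 Singular Value Estimates

For a compact operator with singular values $s_n$, write $\overline\Delta=\limsup ns_n$ and $\underline\Delta=\liminf ns_n$. We use three standard facts.

First, the Ky Fan inequality $s_{j+k-1}(A)\le s_j(A')+s_k(A-A')$, optimized over $j/k$, gives (see [11])
$$|\Delta(A)^{1/2}-\Delta(A')^{1/2}|\le\overline\Delta(A-A')^{1/2}\qquad\text{for }\Delta=\overline\Delta\text{ and }\Delta=\underline\Delta,\tag{4}$$
whenever the singular values are $O(1/n)$.

Second, Karamata's theorem for Stieltjes transforms [12, Theorem 1.7.4], applied to the counting function of the numbers $1/\mu_n$, gives the following. For a summable nonincreasing sequence $\mu_n\ge0$ and $\ell\ge0$,
$$n^2\mu_n\to\frac{\ell^2}{\pi^2}\iff h\sum_n\frac{\mu_n}{\mu_n+h^2}\to\frac\ell2\quad(h\downarrow0).\tag{5}$$

Third, positive invertible operators satisfy
$$X^{-1}\ge Y^{-1}-Y^{-1}(X-Y)Y^{-1},\tag{6}$$
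since the difference is $(X^{-1}-Y^{-1})X(X^{-1}-Y^{-1})$.

Let $\mathcal H=L^2([0,N];\mathbb C^P)$. A square-integrable matrix field $Z_t(x)$ defines an operator $A_Z:\mathcal H\to L^2(\mathbb R^d;\mathbb C^C)$ by
$$A_Zu(x)=\int_0^NZ_t(x)u(t)\,dt.$$
Its Hilbert–Schmidt norm is $\|Z\|_2$, and $\lambda_n=s_n(A_{\sqrt p\,\phi})^2$.

**Lemma A.1.** *Let $v\in L^2(\mathbb R^d)$.*

*(a) If $t\mapsto Z_t(x)$ has total variation at most $v(x)$, then $\overline\Delta(A_Z)\le2\sqrt{PN}\,\|v\|_2$.*

*(b) If $t\mapsto Z_t(x)$ is $v(x)$-Lipschitz on each component of $[0,N]\setminus F$, then $s_n(A_Z)=O(n^{-3/2})$.*

*Proof.* Replace $Z$ by its time averages on $T$ equal intervals. The resulting operator has rank at most $PT$. In case (a), let $v_k(x)$ be the variation on the $k$th interval. The squared error at $x$ is at most $\frac NT\sum_kv_k(x)^2\le\frac NTv(x)^2$. Hence
$$PT\,s_{2PT}^2\le\sum_{n>PT}s_n^2\le\frac NT\|v\|_2^2,$$
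which gives (a). In case (b), also cut the intervals at $F$. The rank is $O(T)$ and the squared error is $O(T^{-2})$, so the same argument gives (b). ∎

### A.3 A Trace Formula with Changes of Time

Let $D=-i\,d/dt$ on $\mathcal H$ with periodic boundary conditions. Its eigenvalues are $\xi_k=2\pi k/N$, $k\in\mathbb Z$, each of multiplicity $P$.

A *weighted shift* is a bounded operator of the form $(Wu)(t)=M(t)u(\theta(t))$. Here $M$ is a continuous matrix function with compact support in $(0,N)$, and $\theta\in C^1(\mathbb R)$ maps that support into $(0,N)$.

**Lemma A.2.** *Let $g\in C_c^\infty(\mathbb R)$ be real, let $G=g(hD)^2$, and let $W_1,\dots,W_k$ be weighted shifts. Then $\lim_{h\downarrow0}h\operatorname{tr}(W_1G\cdots W_kG)$ exists.*

*(i) If every $\theta_j$ is the identity, the limit is $\frac1{2\pi}\int g^{2k}\,d\xi\int\operatorname{tr}(M_1\cdots M_k)\,dt$.*

*(ii) If $\theta_1$ has no fixed point in $\operatorname{supp}M_1$ and all other $\theta_j$ are the identity, the limit is $0$.*

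*Proof.* Let $\kappa(y)=\frac1{2\pi}\int g(\xi)^2e^{i\xi y}d\xi$, a Schwartz function. By Poisson summation, $G$ has kernel
$$h^{-1}\sum_{m\in\mathbb Z}\kappa\big((s-t+mN)/h\big).$$
The trace evaluates this kernel only on a compact subset of $(0,N)^2$, where the terms with $m\ne0$ sum to $O(h^r)$ for every $r$. Thus, up to $o(1)$, the quantity in question is
$$h^{1-k}\int\operatorname{tr}\big(M_1(t_1)\cdots M_k(t_k)\big)\prod_{j=1}^k\kappa\Big(\frac{\theta_j(t_j)-t_{j+1}}h\Big)\,dt_1\cdots dt_k,\qquad t_{k+1}=t_1 .$$
Substitute $t_1=t$ and $t_{j+1}=\theta_j(t_j)-hy_j$ for $j<k$. For fixed $(t,y)$, the function $\Theta(h)=\theta_k(t_k)$ is $C^1$. The integral becomes
$$\int\operatorname{tr}\big(M_1(t_1)\cdots M_k(t_k)\big)\,\kappa\Big(\frac{\Theta(h)-t}h\Big)\prod_{j<k}\kappa(y_j)\,dy\,dt .$$
The integrand is dominated by $c\,\mathbf 1_{[0,N]}(t)\prod_j|\kappa(y_j)|$. Its matrix factor converges by continuity. Its middle factor tends to $\kappa(\Theta'(0))$ if $\Theta(0)=t$, and to $0$ otherwise.

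Dominated convergence proves existence and (ii). In case (i) we have $\Theta'(0)=-\sum_jy_j$, so the $y$-integral equals $\kappa^{*k}(0)=\frac1{2\pi}\int g^{2k}$. ∎

### A.4 The EPK Obeys a Weyl Law

*Proof of Theorem 3.5.*

**Step 1: localization.** Write (1) as $\phi=r+Z$. Lemma A.1(b) and the moment assumption give $s_n(A_{\sqrt p\,r})=O(n^{-3/2})$. This proves the assertion for runs without flips. Flips have positive probability exactly when $\Lambda(Q)>0$, so it remains to prove (2).

Let $\chi$ be real and continuous, with compact support in the union of the balls of positive $\rho$-measure. Choose a sequence of such functions with $\|(\chi-\sqrt p)(1+|x|)\|_2\to0$. By Lemma A.1 and (4), both $\overline\Delta(A_{\chi Z})$ and $\underline\Delta(A_{\chi Z})$ converge to the corresponding values for $A_{\sqrt p\,\phi}$.

Define $Q^\chi$ and $Q_1^\chi$ using $\chi^2dx$ in place of $\rho$. Their $L^1$ distances from $Q$ and $Q_1$ are at most $c\int|\chi^2-p|(1+|x|)^2dx$, which tends to zero. Positive semi-definite matrices satisfy $|\operatorname{tr}X^{1/2}-\operatorname{tr}Y^{1/2}|\le P\|X-Y\|^{1/2}$, so the values of $\Lambda$ converge too.

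It therefore suffices to prove (2) for $s_n(A_{\chi Z})^2$, with $Q^\chi$, $Q_1^\chi$ and the same $R$. Fix $\chi$ and drop the superscript.

**Step 2: the sampling operator.** Only finitely many balls meet $\operatorname{supp}\chi$. List all their flips with one index $i$, and let $U_i$ be the ball of flip $i$. Put
$$E_iu(x)=\mathbf 1_{U_i}(x)\chi(x)J_i(x)\,u(\tau_i(x)),\qquad E=\sum_iE_i,\qquad\mathcal Vu(t)=\int_t^Nu(s)\,ds .$$
Then $A_{\chi Z}=E\mathcal V$. Write $i\sim j$ if $U_i=U_j$ and $\nabla\tau_i,\nabla\tau_j$ are parallel. This is an equivalence relation whose classes have size at most $R$.

A submersion pushes a continuous compactly supported density forward to another such density, by a partition of unity and Fubini's theorem. Apply this to $\mathbf 1_{U_i}\chi^2J_i^\top J_j$. There are four cases.

- If $i=j$, push forward by $\tau_i$. Then $E_i^*E_i$ is multiplication by a continuous compactly supported matrix function. In particular, $E_i$ is bounded and $\sum_iE_i^*E_i=Q$.
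- If $i\sim j$ and $i\ne j$, push forward by $\tau_i$ again. Then $E_i^*E_j$ is a weighted shift with $\theta=\theta_{ij}$. This map has no fixed point on the support of the weight, because $\tau_i(x)\ne\tau_j(x)$.
- If $U_i=U_j$ and $i\not\sim j$, push forward by the submersion $(\tau_i,\tau_j)$. Then $E_i^*E_j$ has a continuous kernel and is Hilbert–Schmidt.
- If $U_i\ne U_j$, then $E_i^*E_j=0$.

Define
$$B=\sum_{\text{classes }I}\Big(\sum_{i\in I}E_i\Big)^*\Big(\sum_{i\in I}E_i\Big).$$
Then $E^*E-B$ is Hilbert–Schmidt, and $B-Q$ is a finite sum of weighted shifts without fixed points. The singleton classes sum to $Q_1$. Applying Cauchy–Schwarz within each class, we obtain
$$0\le Q_1\le B\le RQ.\tag{7}$$

**Step 3: a frequency cutoff.** Let $\psi(s)=s/(1+s)$, and define $|D|^{-1}$ to be zero on constants. For a bounded operator $W\ge0$, set
$$\Psi_h(W)=h\operatorname{tr}\psi\big(|hD|^{-1}W|hD|^{-1}\big).$$
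For $0<\delta<1$, choose $g\in C_c^\infty(\mathbb R\setminus\{0\})$ with $0\le g(\xi)\le1/|\xi|$, and with $g(\xi)=1/|\xi|$ for $\delta\le|\xi|\le1/\delta$. Write $W_h=g(hD)Wg(hD)$. We claim that
$$0\le\Psi_h(W)-h\operatorname{tr}\psi(W_h)\le c_W\delta\qquad(0<h\le1).\tag{8}$$

The two operators inside $\psi$ have the same nonzero eigenvalues as $W^{1/2}|hD|^{-2}W^{1/2}$ and $W^{1/2}g(hD)^2W^{1/2}$. Their difference is a sum of two positive operators. The frequencies $0<|h\xi_k|<\delta$ contribute rank $O(\delta/h)$. The frequencies $|h\xi_k|>1/\delta$ contribute trace $O(\|W\|\delta/h)$. For $X,Y\ge0$, the operator
$$\psi(X+Y)-\psi(X)=(1+X)^{-1}Y(1+X+Y)^{-1}$$
is a positive contraction, with trace at most $\min(\operatorname{rank}Y,\operatorname{tr}Y)$. Applying this twice proves (8).

**Step 4: existence of the limit.** Fix $\delta$. The operators $W_h$ have bounded norm and rank $O(1/h)$. For $W\in\{B,Q,RQ,Q_1\}$, Lemma A.2 shows that $h\operatorname{tr}W_h^k$ converges for every $k\ge1$. Approximating $\psi$ uniformly on a bounded interval by polynomials without constant term shows that $h\operatorname{tr}\psi(W_h)$ converges. Letting $\delta\to0$ in (8), we find that
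$$\Psi(W):=\lim_{h\downarrow0}\Psi_h(W)=\lim_{\delta\downarrow0}\lim_{h\downarrow0}h\operatorname{tr}\psi(W_h)$$
exists. For the three multiplication operators, Lemma A.2(i) and dominated convergence give
$$\Psi(W)=\frac1{2\pi}\iint\operatorname{tr}\big[W(t)(W(t)+\xi^2)^{-1}\big]\,d\xi\,dt=\tfrac12\Lambda(W).\tag{9}$$

For fixed $\delta$, the difference $(E^*E)_h-B_h$ has bounded Hilbert–Schmidt norm and rank $O(1/h)$. Its trace norm is thus $O(h^{-1/2})$. By the resolvent identity, the same bound holds for the difference of the traces of $\psi$. Using (8) again, $\Psi(E^*E)$ exists and equals $\Psi(B)$.

For $k\ne0$, we have $\mathcal Ve^{i\xi_kt}=(i/\xi_k)e^{i\xi_kt}+\text{const}$. Hence $\mathcal V$ differs from $|D|^{-1}S$ by a finite-rank operator, for a unitary Fourier multiplier $S$. Apply (5) to the eigenvalues of $|D|^{-1}E^*E|D|^{-1}$, and then use (4). This yields
$$n\,s_n(A_{\chi Z})\to\ell/\pi,\qquad\ell=2\Psi(B).$$

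**Step 5: bounds on the constant.** Fix $\delta$. Lemma A.2(ii) gives $h\operatorname{tr}[(B_h-Q_h)Q_h^k]\to0$ for every $k\ge0$. The trace norm of $B_h-Q_h$ is $O(1/h)$, so polynomial approximation gives
$$h\operatorname{tr}\big[(B_h-Q_h)\varphi(Q_h)\big]\to0\tag{10}$$
for every continuous $\varphi$ on $[0,\infty)$.

For the upper bound, (6) implies
$$\operatorname{tr}\psi(B_h)\le\operatorname{tr}\psi(Q_h)+\operatorname{tr}\big[(B_h-Q_h)(1+Q_h)^{-2}\big].$$
Together with (10), this gives $\Psi(B)\le\Psi(Q)$.

For the lower bound, (7) and (10) imply
$$\operatorname{tr}\psi(B_h)\ge\operatorname{tr}\big[B_h(1+RQ_h)^{-1}\big]=\frac1R\operatorname{tr}\psi(RQ_h)+o(1/h).$$
Thus $\Psi(B)\ge\Psi(RQ)/R$. Finally, $\Psi(B)\ge\Psi(Q_1)$ by (7). Substituting (9) into these three inequalities proves (2). ∎

### A.5 When is Each Hyperplane Used Only Once?

*Proof of Theorem 3.6.* Here $w\in\mathbb R^{P'}$ denotes only the hidden-layer parameters, and $\mathbf w=(w_0,\dots,w_N)$. For a unit and a gate pattern, write
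$$z_u^\epsilon(w,x)=\langle a(w),x\rangle+b(w),\qquad\Gamma(w)=(a(w),b(w))\in\mathbb R^{d+1}.$$
If $(W_1,b_1)$ is the first layer, then $a=W_1^\top\eta$ and $b=\langle\eta,b_1\rangle+\eta_0$, where $\eta,\eta_0$ do not depend on $(W_1,b_1)$. Wherever $a\ne0$ we have $\eta\ne0$, so $\Gamma$ is a submersion there.

Fix two such maps $\Gamma,\Gamma'$, possibly equal. For $t\ne t'$, the linear map $\mathbf w\mapsto(w(t),w(t'))$ is onto. Indeed, the two vectors of interpolation weights are distinct and each sums to one, so they are linearly independent. Consequently
$$(\mathbf w,t,t')\mapsto\big(\Gamma(w(t)),\Gamma'(w(t'))\big)$$
is a submersion on the open set where $t,t'$ are distinct nonintegers and both linear parts are nonzero.

Pairs of parallel nonzero vectors in $\mathbb R^{d+1}$ form a submanifold of codimension $d$. Its preimage is a manifold of dimension $P'(N+1)+2-d\le P'(N+1)$. By Sard's theorem, its fiber over almost every $\mathbf w$ is discrete, and hence countable. Discard the exceptional null sets for the finitely many pairs $\Gamma,\Gamma'$.

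If $R\ge2$, Lemma 3.3(c) gives a ball on which $H_i(x)=H_j(x)$ for some $i\ne j$. By part (d), every pair $(\tau_i(x),\tau_j(x))$ lies in one of these fibers. There are uncountably many such pairs because $\nabla\tau_i\ne0$. So $\mathbf w$ is exceptional. ∎

### A.6 Posterior Variance

*Proof of Theorem 4.2.* Let $\Phi(x)u=\int_0^N\phi_t(x)u(t)\,dt$, and put
$$\Sigma=\int\Phi^*\Phi\,d\rho,\qquad S_n=\sum_{i\le n}\Phi(x_i)^*\Phi(x_i).$$
The nonzero eigenvalues of $\Sigma$ are those of $K$, and
$$V_n(x)=\sigma^2\Phi(x)(S_n+\sigma^2)^{-1}\Phi(x)^*.$$
These matrices decrease with $n$. They are uniformly bounded on the support of $\rho$. Below, expectations include an independent $x\sim\rho$. Define
$$e_n=\mathbb E\operatorname{tr}V_n(x),\qquad b_n=\frac{\sigma^2}n\operatorname{tr}\psi(n\Sigma/\sigma^2).$$
By Theorem 3.5 and (5), $\sqrt n\,b_n\to\sigma\ell/2$.

Taking expectations in (6) gives $\mathbb E(S_n+\sigma^2)^{-1}\ge(n\Sigma+\sigma^2)^{-1}$. Hence $e_n\ge b_n$, which is the bound of Opper and Vivarelli [13]. The Gaussian update formula, exchangeability and the same operator inequality give
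$$\mathbb E\operatorname{tr}\big[V_n(1+V_n/\sigma^2)^{-1}\big]=\mathbb E\operatorname{tr}V_{n+1}(x_{n+1})=\frac{\sigma^2}{n+1}\mathbb E\operatorname{tr}\psi(S_{n+1}/\sigma^2)\le b_{n+1}.\tag{11}$$
In particular $e_n\le c\,b_{n+1}\to0$, where $c$ depends only on $\sigma$ and a bound for $\Phi$. It remains to remove this factor $c$.

Fix $\eta>0$ and $k\ge1$, and let $\Omega=\{x:\|V_k(x)\|>\eta\}$. This set depends only on $x_1,\dots,x_k$, and $\mathbb E\rho(\Omega)\le e_k/\eta$. For $n\ge k$, inequality (11) shows that the complement of $\Omega$ contributes at most $(1+\eta/\sigma^2)b_{n+1}$ to $e_n$.

On $\Omega$, discard the first $k$ observations and all later observations outside $\Omega$. This can only increase the posterior covariance. Condition on $x_1,\dots,x_k$ and apply (11) to the features $\mathbf 1_\Omega\Phi$. The conditional contribution of $\Omega$ is at most $c\,b^\Omega_{n-k+1}$, where $b_n^\Omega\le b_n$ is defined using these restricted features.

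Lemma A.1, inequality (4) and bounded support give $\overline\Delta(A_{\mathbf 1_\Omega\sqrt p\,\phi})\le c\,\rho(\Omega)^{1/2}$. Comparing eigenvalues with a multiple of $n^{-2}$ in (5), we obtain
$$\limsup_n\sqrt n\,b_n^\Omega\le c\,\rho(\Omega)^{1/2}.$$
Since $\sqrt n\,b_n^\Omega\le\sqrt n\,b_n$ is uniformly bounded, the reverse Fatou lemma applies. With Jensen's inequality it yields
$$\limsup_n\sqrt n\,e_n\le\Big(1+\frac\eta{\sigma^2}\Big)\frac{\sigma\ell}2+c\sqrt{e_k/\eta}.$$
Let $k\to\infty$ and then $\eta\to0$. ∎
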